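# The Sample Complexity of Generalized Schrödinger Bridges with Entropy Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Schrödinger bridge of Liu, Chen, So and Theodorou steers an interacting population exactly from one distribution to another, and its solver DeepGSB can be trained from samples of these two distributions alone. We ask how accurate *any* such method can be. We consider the entropy interaction on the $d$-dimensional torus, with zero base drift and with endpoint densities bounded above and below. Given $n$ samples from each endpoint, the minimax error for the population density or the policy at a fixed intermediate time is of order $n^{-1/2}$ when $d\le 8$, and is $n^{-4/d+o(1)}$ when $d\ge 9$. This holds for every positive interaction strength, although the rate without interaction is $n^{-1/2}$ in all dimensions. Assuming $\beta$ bounded derivatives does not restore that rate when $d>16+4\beta$. The lower bound comes from an explicit formula for the effect of fine oscillations in an endpoint. The upper bound comes from an expansion of the bridge whose remainder is quadratic in the $H^{-2}$ norm.

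## 1 Introduction

You poll a thousand people on Monday and another thousand on Friday. You know how people influence each other, and you would like to infer what they thought on Wednesday. Were the polls large enough?

The **Schrödinger Bridge (SB)** answers such interpolation questions for independent agents. Liu et al. [1] generalized it to **Mean-Field Games (MFGs)** with a hard terminal constraint. Their solver, DeepGSB, handles the entropy interaction $F=\log\rho+1$ in a 1000-dimensional opinion model. They also report that it can be trained without the endpoint densities, using only samples [1, Sec. 4.3]. This paper determines how far these two features can be combined.

Without interaction, the statistical theory is encouraging. On compact sets, entropic transport couplings and potentials can be estimated at the parametric rate $n^{-1/2}$ in any dimension [2, 3], and so can the bridge before its terminal time [4]. Recent work gives the minimax dependence on the regularization [5]. For interacting bridges, recent work has concentrated on computation [6, 7, 8], and we know of no earlier minimax bounds. Since diffusion smooths the endpoints instantly and the entropy interaction is convex, one might expect the parametric rate to persist. It does so only up to dimension eight (Table 1).

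**Table 1.** Estimation error from $n$ samples at a fixed noise level.

| | interaction | endpoints | error |
|---|---|---|---|
| [2, 3, 4] | none | compact support | $O(n^{-1/2})$ |
| DeepGSB [1] | includes entropy | on $\mathbb R^d$ | no rate given |
| **This work**, $d\le8$ | entropy | torus, densities bounded above and below | $\Theta(n^{-1/2})$ |
| **This work**, $d\ge9$ | entropy | same | $n^{-4/d+o(1)}$ |

In this setting, our contributions are the following.

- We prove a lower bound for all estimators. It holds even if one endpoint is known and only one Fourier coefficient of the density or policy is wanted.
- We construct an estimator with the same exponent, with no smallness condition on the interaction or the horizon.
- We show that the intermediate density is linear in the endpoints up to a remainder quadratic in $H^{-2}$. For $d\ge2$, no weaker Sobolev norm suffices.

## 2 Preliminary on the Generalized Schrödinger Bridge

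Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carry its uniform probability measure. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $P_t=e^{t\Delta}$. For $g$ of mean zero, let $\|g\|_{-s}^2=\sum_{k\ne0}|k|^{-2s}|g_k|^2$, where $g_k$ are the Fourier coefficients.

Fix $\lambda,T>0$ and $M>1$, and let $\mathcal D_M$ be the set of probability densities with values in $[1/M,M]$. For $\mu,\nu\in\mathcal D_M$, the system of [1] with zero base drift and entropy interaction is

$$
\partial_t\Psi=-\Delta\Psi+F\Psi,\quad \partial_t\widehat\Psi=\Delta\widehat\Psi-F\widehat\Psi,\quad \rho=\Psi\widehat\Psi,\quad F=\lambda\log\rho,\quad \rho_0=\mu,\ \rho_T=\nu. \tag{1}
$$

We have rescaled time so that $\sigma^2=2$, and dropped the additive constant in $F$, which affects neither density nor policy. A *solution* is a mild solution bounded between positive constants, normalized by $\int\Psi_T=1$. With $Y=\log\Psi$ and $\widehat Y=\log\widehat\Psi$,

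$$
\partial_t\rho=\Delta\rho-2\nabla\!\cdot(\rho\nabla Y),\qquad \partial_tY+\Delta Y+|\nabla Y|^2=\lambda\log\rho. \tag{2}
$$

Agents follow the drift $2\nabla Y$, so we call $\nabla Y$ the *policy*. Reversing time exchanges $(Y,\mu)$ with $(\widehat Y,\nu)$, and thus every estimate has a *mirror* version. Constants $c,C>0$ may depend on $d,\lambda,T,M$, on fixed intermediate times, and on orders of differentiation. They never depend on the endpoints.

Problem (2) is a mean-field planning problem; see [9] for the weak theory. We need the following bounds for rough endpoints.

**Lemma 1.** *For $\mu,\nu\in\mathcal D_M$, system (1) has a solution. Every solution satisfies $|Y|+|\widehat Y|\le C$ and is smooth for $0<t<T$, with uniform derivative bounds on compact time intervals. For $0<t\le T/2$,*

$$
\|Y_t\|_{C^{3/2}}\le C,\quad \|\nabla^2Y_t\|_\infty\le Ct^{-1/4},\quad \|\rho_t-P_t\mu\|_\infty\le C\sqrt t,\quad \|\nabla\rho_t-\nabla P_t\mu\|_\infty\le C. \tag{3}
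$$

*Proof.* See Appendix A.1. ∎

In particular, all $\rho_t$ lie in a fixed class $\mathcal D_{M'}$. Uniqueness follows from Proposition 3 below.

## 3 Learning the Bridge from Samples

### 3.1 The minimax rate

We observe $n$ samples from $\mu$ and $n$ from $\nu$, all independent. Fix $t\in(0,T)$, let $\theta$ be either $\rho_t$ or $\nabla Y_t$, and set

$$
\mathcal R_n=\inf_{\hat\theta}\ \sup_{\mu,\nu\in\mathcal D_M}\mathbb E\,\|\hat\theta-\theta\|.
$$

**Theorem 2 (Minimax rate).** *For every $d\ge1$, $\lambda,T>0$, $M>1$, $t\in(0,T)$ and all large $n$,*

$$
c\Big(n^{-1/2}+n^{-4/d}e^{-C\sqrt{\log n}}\Big)\ \le\ \mathcal R_n\ \le\ C\Big(n^{-1/2}+n^{-4/d}\Big).
$$

*The upper bound also holds in every $C^k$ norm. The lower bound also holds when either endpoint is known to be uniform and only one Fourier coefficient of $\theta$ is estimated.*

*Proof.* See Sec. 3.3 for the upper bound and Appendix A.6 for the lower bound. ∎

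Reaching accuracy $\delta$ therefore takes $\delta^{-\max(2,\,d/4)+o(1)}$ samples in the worst case. At $d=1000$ the exponent is $250$, compared with $2$ without interaction.

### 3.2 Dependence of the bridge on its endpoints

Take two solutions with endpoints $(\mu,\nu)$ and $(\mu',\nu')$ in $\mathcal D_M$, and put

$$
\eta=\rho'-\rho,\quad w=Y'-Y,\quad \widehat w=\widehat Y'-\widehat Y,\quad \mathsf e^2=\|\mu'-\mu\|_{-2}^2+\|\nu'-\nu\|_{-2}^2 .
$$

**Proposition 3 (Stability).** *On compact subintervals of $(0,T)$, the functions $\eta,\nabla w,\nabla\widehat w$ are $O(\mathsf e)$ in every $C^k$ norm. Moreover,*

$$
\int_0^{T/2}\Big(\|\nabla w\|^2+t\|\nabla^2w\|^2+t\|\eta\|^2+t^2\|\nabla\eta\|^2\Big)dt\le C\mathsf e^2. \tag{4}
$$

*Proof.* See Appendix A.2. ∎

In high dimension, Proposition 3 gives only the bound $n^{-2/d}$ for a plug-in estimator. The next result doubles the exponent.

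**Theorem 4 (Quadratic remainder).** *Fix $t_0\in(0,T)$. For each $\mu,\nu\in\mathcal D_M$ there are continuous maps $I_0,I_T:\mathbb T\to L^2$, with $\|I_0(x)\|+\|I_T(x)\|\le C$, such that for all $\mu',\nu'\in\mathcal D_M$,*

$$
\Big\|\rho'_{t_0}-\rho_{t_0}-\int I_0\,d(\mu'-\mu)-\int I_T\,d(\nu'-\nu)\Big\|\le C\mathsf e^2 .
$$

*Proof.* See Appendix A.3. ∎

The proofs use Lasry–Lions monotonicity [10] and duality with the linearized game, as in [11]. The main difficulty lies near the endpoints, where the densities have no regularity. For a perturbation at spatial scale $h$ we have $\mathsf e^2\approx h^4$, but two terms in the remainder have natural size $h^3$. They cancel by conservation of momentum.

### 3.3 Design of the estimator

We use the classical one-step correction for nonlinear functionals [12, 13]. Split each sample in half, and fix $0<t_1<t<t_2<T$.

**Step 1: Pilot endpoints.** From the first half, form the empirical Fourier series of $\mu$ truncated at $|k|\le N=n^{1/d}$. Its mean squared $H^{-2}$ error is at most

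$$
\frac Cn\sum_{0<|k|\le N}|k|^{-4}+M^2N^{-4}\le C\delta_n,\qquad \delta_n:=n^{-1/2}+n^{-4/d}.
$$

The class $\mathcal D_M$ is compact in $H^{-2}$. Let $\tilde\mu$ be the point nearest to this series in a fixed finite $1/n$-net of $\mathcal D_M$. Then $\mathbb E\|\tilde\mu-\mu\|_{-2}^2\le C\delta_n$. Construct $\tilde\nu$ in the same way.

**Step 2: Linear correction.** Solve (1) for $(\tilde\mu,\tilde\nu)$, obtaining $\tilde\rho$. For $i=1,2$, take the maps of Theorem 4 at these endpoints and at time $t_i$. With $\mu_n,\nu_n$ the empirical measures of the second halves, set

$$
\hat\rho_{t_i}=\tilde\rho_{t_i}+\int I_0\,d(\mu_n-\tilde\mu)+\int I_T\,d(\nu_n-\tilde\nu).
$$

Conditionally on the first halves, the error consists of the remainder in Theorem 4 and two centered averages of independent bounded $L^2$-valued variables. Hence $\mathbb E\|\hat\rho_{t_i}-\rho_{t_i}\|\le C\delta_n$.

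**Step 3: An inner bridge.** Project both $\hat\rho_{t_i}$ onto the closed convex set $\mathcal D_{M'}$ in $L^2$, which does not increase their errors. Solve (1) on $[t_1,t_2]$ between the projections. By Proposition 3 on that interval, the resulting density and policy at time $t$ have expected $C^k$ error at most $C\delta_n$. This proves the upper bound in Theorem 2.

## 4 Hard Instances

**Construction.** Let $d\ge2$ and $q(x)=\cos x_1$. Fix $\psi=\partial_2^6\chi$ with $\chi\in C_c^\infty((0,1)^d)$ and $\|\psi\|_\infty=1$. For small $h$, let $z_1,\dots,z_K$ enumerate $h\mathbb Z^d\cap[0,\frac12]^d$, so that $ch^{-d}\le K\le h^{-d}$. Set

$$
\nu=1,\qquad \mu=1+f,\qquad f=\sum_{j=1}^Ka_j\psi_j,\qquad \psi_j(x)=\psi\Big(\frac{x-z_j}h\Big), \tag{5}
$$

where $|a_j|\le\epsilon\le\epsilon_0:=\min(\frac12,1-\frac1M)$. The bumps occupy disjoint cells and have mean zero, so $\mu\in\mathcal D_M$.

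### 4.1 The trace left by fine oscillations

Diffusion erases $f$ in a time of order $h^2$. During that time the interaction acts on the oscillations, and this affects the whole bridge. The effect is described by a weighted Fisher information along the heat flow:

$$
J(f)=\int_0^h s^2\int_{\mathbb T}q\,\frac{(\partial_1P_sf)^2}{1+P_sf}\,dx\,ds .
$$

Let $\omega=\sqrt{1+2\lambda}$ and $\kappa(t)=\sinh(\omega(T-t))/\sinh(\omega T)$.

**Proposition 5.** *For fixed $t\in(0,T)$, uniformly over the endpoints (5),*

$$
\begin{pmatrix}\langle\rho_t,q\rangle\\ \langle\nabla Y_t,\nabla q\rangle\\ \langle\nabla\widehat Y_t,\nabla q\rangle\end{pmatrix}
=\lambda\begin{pmatrix}2\kappa(t)\\ \kappa(t)+\kappa'(t)\\ \kappa(t)-\kappa'(t)\end{pmatrix}J(f)+O(\epsilon^2h^5).
$$

*Proof.* See Appendix A.4. ∎

All three coefficients are nonzero, because $-\kappa'>\kappa>0$.

### 4.2 Hiding the oscillations from the sample

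We use moment matching, introduced for nonsmooth functionals in [14] and applied to transport costs in [15]. For even $m\ge2$, put mass $2^{1-m}\binom mi$ at the point $\epsilon(2i/m-1)$, for $0\le i\le m$. The even indices form a probability measure $\pi_1$ and the odd indices form $\pi_0$. Their first $m-1$ moments agree, so a cell containing fewer than $m$ samples cannot distinguish them. The functional $J$ does distinguish them.

**Lemma 6.** *Let $\mathbb E_i$ refer to independent amplitudes $a_j\sim\pi_i$. For small $h$, with constants and a threshold for $h$ independent of $m$ and $\epsilon$,*

$$
\mathbb E_1J-\mathbb E_0J\ge(c\epsilon)^mh^4,\qquad \operatorname{Var}_iJ\le C\epsilon^4h^{8+d}.
$$

*Proof.* See Appendix A.5. ∎

Taking $m\approx\sqrt{\log n}$ and $h$ slightly below $n^{-1/d}$ gives the nonparametric term in Theorem 2.

### 4.3 Discussion

**Finite smoothness does not remove the obstruction.** Bumps of smaller amplitude give the following bound.

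**Theorem 7.** *Let $d\ge2$ and let $\beta\ge1$ be an integer. If the endpoints are further restricted by $\|\mu-1\|_{C^\beta},\|\nu-1\|_{C^\beta}\le1$, then the minimax risk is at least $c\,n^{-(8+4\beta)/(d+4\beta)}$ for large $n$. This is slower than $n^{-1/2}$ when $d>16+4\beta$.*

*Proof.* See Appendix A.6. ∎

**The norm in Theorem 4 is optimal for $d\ge2$.** Take $m=2$ and $\epsilon=\epsilon_0$, so that $\pi_0=\delta_0$ and $\pi_1$ is symmetric. Averaging over $\pi_1$ removes every term linear in $f$ and leaves $\mathbb E_1\langle\rho_t,q\rangle\ge ch^4$. On the other hand, $\|f\|_{-s}^2\le Ch^{2\min(s,6)}=o(h^4)$ for every $s>2$.

## 5 Conclusion and Limitation

On the torus, with endpoint densities bounded above and below, an entropy interaction of any positive strength changes the error exponent of the bridge from $1/2$ to $\min(1/2,4/d)$. No architecture or training objective can improve this exponent from endpoint samples alone.

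For $d\ge9$ our two bounds differ by a factor $e^{C\sqrt{\log n}}$, and we do not prove a matching upper bound for Theorem 7. Constants depend on the dimension, and we make no claim about computational cost. Obstacles, base drifts and unbounded domains are not treated. The lower bounds are worst-case statements, so they are consistent with the good performance reported in [1] for Gaussian endpoints.

## References

[1] G.-H. Liu, T. Chen, O. So, E. A. Theodorou. Deep generalized Schrödinger bridge. NeurIPS, 2022.

[2] P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.

[3] G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.

[4] A.-A. Pooladian, J. Niles-Weed. Plug-in estimation of Schrödinger bridges. arXiv:2408.11686.

[5] Minimax estimation in entropic optimal transport. arXiv:2612.36049.

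[6] A. Eldesoukey, Y. Chen, A. Halder. A generalized Sinkhorn algorithm for mean-field Schrödinger bridge. arXiv:2604.06531.

[7] D. Inoue, D. Kalise, M. Laurière. Nonlocal mean field Schrödinger bridge with learned interactions. arXiv:2606.04265.

[8] M. Grau, P. Henry-Labordère. Generative modeling via nonlinear Schrödinger bridges and branching diffusions. arXiv:2610.29476.

[9] A. Porretta. On the planning problem for the mean field games system. Dyn. Games Appl., 2014.

[10] J.-M. Lasry, P.-L. Lions. Mean field games. Jpn. J. Math., 2007.

[11] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton, 2019.

[12] P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A, 1988.

[13] L. Birgé, P. Massart. Estimation of integral functionals of a density. Ann. Statist., 1995.

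[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[15] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[16] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.

[17] G. Conforti. A second order equation for Schrödinger bridges with applications to the hot gas experiment and entropic transportation cost. Probab. Theory Related Fields, 2019.

## A Appendix

We use the heat estimate $\|P_tg\|_{C^b}\le Ct^{-(b-a)/2}\|g\|_{C^a}$ for $0\le a\le b$ and $t\le T$, where $C^0$ is read as $L^\infty$. Integrating the heat kernel against $|v(x)-v(z)|$ also gives

$$
\|\nabla^jP_t(vg)-v\nabla^jP_tg\|_\infty\le Ct^{(1-j)/2}\|\nabla v\|_\infty\|g\|_\infty,\qquad j=0,1. \tag{6}
$$

### A.1 Proof of Lemma 1

**A priori bound.** Consider (1) with an arbitrary potential satisfying $|F|\le\Lambda$. Put $\tau=\min(T/2,(1+\Lambda)^{-1/2})$. By Feynman–Kac, $\Psi_t$ is within a factor $e^{\Lambda s}$ of $P_s\Psi_{t+s}$. The maximum and minimum of the heat kernel at time $\tau$ have ratio at most $e^{C(1+1/\tau)}$. Hence

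$$
\operatorname{osc}Y_t\le2\Lambda\tau+C(1+1/\tau)\le C(1+\sqrt\Lambda)\qquad(t\le T-\tau),
$$

and likewise for $\widehat Y_t$ when $t\ge\tau$.

For $t\ge T-\tau$, use $\operatorname{osc}Y_t\le\operatorname{osc}Y_T+2\Lambda\tau$ and $Y_T=\log\nu-\widehat Y_T$. With the mirror argument, the bound holds for both functions at all times. Since $\int\rho_t=1$,

$$
|\log\rho|\le C_0(1+\sqrt\Lambda),\qquad C_0=C_0(d,T,M). \tag{7}
$$

When $F=\lambda\log\rho$, taking $\Lambda=\|F\|_\infty$ gives $\Lambda\le C$. The normalization then gives $|Y|+|\widehat Y|\le C$.

**Existence.** Choose $\Lambda>\lambda C_0(1+\sqrt\Lambda)$. Let $U$ be convex, with $U'(s)$ equal to $\lambda\log s$ clipped to $[-\Lambda,\Lambda]$. Let $R$ be the law of stationary Brownian motion with generator $\Delta$. Minimize $\mathrm{KL}(Q\|R)+\iint U(\rho^Q)$ over path laws $Q$ with endpoints $\mu,\nu$, where $\rho^Q$ denotes the time marginals. Entropy sublevel sets are weakly compact in $L^1(R)$, and the second term is convex and Lipschitz there. So a minimizer $Q$ exists.

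Differentiating the second term along segments shows that $Q$ also minimizes the entropy relative to $R'=e^{-\int F(t,X_t)dt}R$, where $F=U'(\rho^Q)$. The endpoint density of $R'$ is bounded above and below. In that case the minimizer has the form $\widehat\Psi_0(X_0)\Psi_T(X_T)R'$ with positive measurable factors ([16, Thm. 2.1], applied to the endpoint coupling). The factors are integrable, and the marginal constraints then bound them above and below. Their Feynman–Kac extensions solve the linear equations in (1). By (7), the clipping is inactive.

**Derivatives.** Duhamel's formula with a bounded source gives $\|\nabla\Psi_t\|_\infty\le C(T-t)^{-1/2}$ and $\|\nabla\widehat\Psi_t\|_\infty\le Ct^{-1/2}$. For $t\le T/2$ it also gives $\|\Psi_t\|_{C^{3/2}}\le C$, and then

$$
\|\nabla^2\Psi_t\|_\infty\le C+C\int_t^T(s-t)^{-1/2}\big(s^{-1/2}+(T-s)^{-1/2}\big)ds\le Ct^{-1/4}.
$$

Further, $\Psi_t=\Psi_0+O(\sqrt t)$, and $\widehat\Psi_t-P_t(\mu/\Psi_0)$ is $O(t)$ with gradient $O(\sqrt t)$. Applying (6) with $v=1/\Psi_0$ proves the last two bounds in (3). Interior smoothness follows by parabolic bootstrapping. ∎

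### A.2 Proof of Proposition 3

Put $\ell=\log(\rho'/\rho)=w+\widehat w$ and $B=\nabla Y+\nabla Y'$. Then $|\ell|\le C|\eta|$, $\eta\ell\ge c\eta^2$, and

$$
\partial_t\eta=\Delta\eta-2\nabla\!\cdot(\eta\nabla Y+\rho'\nabla w),\qquad \partial_tw+\Delta w+B\cdot\nabla w=\lambda\ell. \tag{8}
$$

**Forward estimates.** On $[0,T/2]$ write $\eta=\xi+\zeta$, where $\partial_t\xi=\Delta\xi-2\nabla\!\cdot(\xi\nabla Y)$ and $\xi_0=\mu'-\mu$. By (3),

$$
|\langle\xi,\nabla Y\cdot\nabla\Delta^{-2}\xi\rangle|\le Ct^{-1/4}\|\xi\|_{-1}\|\xi\|_{-2}.
$$

Testing the equation with $\Delta^{-2}\xi$, $(-\Delta)^{-1}\xi$ and $\xi$ therefore gives

$$
\begin{aligned}
\tfrac d{dt}\|\xi\|_{-2}^2+\|\xi\|_{-1}^2&\le Ct^{-1/2}\|\xi\|_{-2}^2,\\
\tfrac d{dt}\|\xi\|_{-1}^2+\|\xi\|^2&\le C\|\xi\|_{-1}^2,\\
\tfrac d{dt}\|\xi\|^2+\|\nabla\xi\|^2&\le C\|\xi\|^2 .
\end{aligned}
$$

Apply Gronwall to the first inequality, and integrate the other two with weights $t$ and $t^2$. Together with the $L^2$ energy estimate for $\zeta$, which starts at zero, this yields

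$$
t^2\|\xi_t\|^2+\int_0^{T/2}\!\big(s\|\xi\|^2+s^2\|\nabla\xi\|^2\big)ds\le C\mathsf e^2,\qquad
\|\zeta_t\|^2+\int_0^t\|\nabla\zeta\|^2\le CW(t), \tag{9}
$$

where $W(t)=\int_0^t\|\nabla w\|^2<\infty$.

**Backward estimates.** Testing the second equation of (8) with $\Delta w$ gives, on $(0,T/2]$,

$$
-\tfrac d{dt}\|\nabla w\|^2+\|\nabla^2w\|^2\le C\|\nabla w\|^2+C\|\eta\|^2. \tag{10}
$$

By Gronwall,

$$
\|\nabla w_t\|^2\le C\|\nabla w_s\|^2+C\int_t^s\|\eta\|^2\qquad(t\le s\le T/2). \tag{11}
$$

Let $b\le T/4$. Until $b$ is fixed below, constants do not depend on it. Integrating (11) with $s=b$ and using (9) gives $W(b)\le C(b\|\nabla w_b\|^2+\mathsf e^2+b^2W(b))$. So for small $b$,

$$
W(b)\le C(\mathsf e^2+b\|\nabla w_b\|^2),\qquad \|\eta_b\|^2\le C(b^{-2}\mathsf e^2+b\|\nabla w_b\|^2). \tag{12}
$$

**Monotonicity.** Set

$$
\mathcal E=\int_b^{T-b}\big(\|\nabla w\|^2+\|\nabla\widehat w\|^2+\|\eta\|^2\big)dt,\qquad a=\|\eta_b\|+\|\eta_{T-b}\|.
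$$

Averaging (11) over $s\in[T/4,T/2]$, and its mirror, gives $\|\nabla w_b\|^2+\|\nabla\widehat w_{T-b}\|^2\le C\mathcal E$. By (8) and its mirror,

$$
\tfrac d{dt}\langle\eta,w-\widehat w\rangle=\int(\rho+\rho')\big(|\nabla w|^2+|\nabla\widehat w|^2\big)+2\lambda\int\eta\ell .
$$

Integrate over $[b,T-b]$. Write $w-\widehat w$ as $2w-\ell$ at the left end and as $\ell-2\widehat w$ at the right end. Since $\eta$ has mean zero, Poincaré's inequality gives $\mathcal E\le Ca(\sqrt{\mathcal E}+a)$. Hence, by (12),

$$
\mathcal E\le Ca^2\le C(b^{-2}\mathsf e^2+b\,\mathcal E).
$$

Thus $\mathcal E\le C_b\mathsf e^2$ for every sufficiently small fixed $b$, and $W(T/2)\le C\mathsf e^2$.

The pair $(\nabla w,\nabla\widehat w)$ solves the gradient of the second equation in (8) and its mirror. These are linear parabolic equations with smooth interior coefficients, coupled only at order zero. Interior regularity therefore upgrades the bound on $\mathcal E$ to every $C^k$ norm. With (9), this also controls $\ell$ and $\eta$. Finally, (4) follows from (9) and from (10) integrated with weight $t$. ∎

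### A.3 Proof of Theorem 4

Fix $\varphi\in L^2$ with $\|\varphi\|\le1$, and let $\tau=\frac13\min(t_0,T-t_0)$.

**Construction of the adjoint.** Let $Q=\widehat\Psi_0(X_0)e^{-\int F}\Psi_T(X_T)R$, a Markov law with marginals $\rho_t$. Its conditional expectations $K_{t,s}g(x)=\mathbb E_Q[g(X_s)\mid X_t=x]$ satisfy $|K_{t,s}g|\le CP_{|t-s|}|g|$.

The density of $(X_0,X_T)$ is bounded above and below, so the sums $g_0(X_0)+g_T(X_T)$ form a closed subspace of $L^2(Q)$. Let $\Pi$ project onto its orthogonal complement. The operator $\mathcal AH=\int_0^T\mathbb E_Q[H\mid X_t]\,dt$ is bounded, self-adjoint and nonnegative. Define

$$
H=-(\mathrm{Id}+\lambda\Pi\mathcal A\Pi)^{-1}\Pi\varphi(X_{t_0}),\qquad u_t(X_t)=\mathbb E_Q[H\mid X_t].
$$

Then $u_0=u_T=0$, $\|u_t\|\le C$, and

$$
H=g_0(X_0)+g_T(X_T)-\varphi(X_{t_0})-\lambda\int_0^Tu_t(X_t)\,dt
$$

with $\int g_0=0$ and $\|g_0\|+\|g_T\|\le C$. Conditioning on $X_t$ shows that $u=y+\widehat y$ for $t\neq t_0$, where

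$$
\begin{aligned}
y_t&=K_{t,T}g_T-\mathbf 1_{t<t_0}K_{t,t_0}\varphi-\lambda\int_t^TK_{t,s}u_s\,ds,\\
\widehat y_t&=K_{t,0}g_0-\mathbf 1_{t>t_0}K_{t,t_0}\varphi-\lambda\int_0^tK_{t,s}u_s\,ds .
\end{aligned} \tag{13}
$$

These functions depend linearly on $\varphi$ and are bounded in $L^2$. They are continuous in $L^2$ except at $t_0$, where $y$ jumps by $\varphi$ and $\widehat y$ by $-\varphi$.

They are also bounded in $L^\infty$ at any fixed distance from $t_0$. To see this, suppose that $u$ is bounded in $L^p$ at every fixed distance from $t_0$, and let $1/\tilde p=\max(0,1/p-1/d)$. We have $\|P_s\|_{L^p\to L^{\tilde p}}\le Cs^{-1/2}$, and $P_s:L^2\to L^\infty$ is bounded for $s$ away from zero. So the integrals and the $\varphi$ terms in (13) are bounded in $L^{\tilde p}$ away from $t_0$. The same then holds for $g_0=-y_0$ and $g_T=-\widehat y_T$, and hence for $y,\widehat y,u$. Finitely many steps lead from $p=2$ to $p=\infty$.

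Away from $t_0$, Feynman–Kac gives $(\partial_t+\Delta-F)(\Psi y)=\lambda\Psi u$ and its mirror. With $r=\rho u$, the product rule yields

$$
\partial_ty+\Delta y+2\nabla Y\cdot\nabla y=\lambda u,\qquad \partial_tr=\Delta r-2\nabla\!\cdot(r\nabla Y+\rho\nabla y),\qquad r_0=r_T=0. \tag{14}
$$

**The adjoint near $t=0$.** Put $v=\nabla y_0$. We claim that for $0<t\le\tau$,

$$
\|v\|_{C^1}\le C,\qquad \|\nabla y_t-v\|_\infty+\|r_t\|_\infty\le C\sqrt t,\qquad \|r_t+2t\,\nabla\!\cdot(\rho_tv)\|_\infty\le Ct. \tag{15}
$$

The equation for $\Psi y$ has a bounded source on $[0,2\tau]$, so $y$ is bounded in $C^{3/2}$ on $[0,3\tau/2]$. On that interval, the formula

$$
r_t=-2\int_0^t\nabla\!\cdot P_{t-s}(r\nabla Y+\rho\nabla y)_s\,ds \tag{16}
$$

gives $\|r_t\|_\infty\le C\sqrt t$ and $\|r_t\|_{C^{1/2}}\le C$. By (3), $\|1/\rho_t\|_{C^{1/2}}\le Ct^{-1/4}$, so $u=r/\rho$ is bounded in $C^{1/2}$.

Thus $(\partial_t+\Delta)y$ is bounded in $C^{1/2}$. Duhamel's formula then bounds $\nabla^2y$, and hence $\partial_ty$, on $[0,\tau]$. Interpolation gives $\|\nabla y_t-v\|_\infty\le C\sqrt t$.

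The vector field in (16) is therefore $vP_s\mu+O(\sqrt s)$. By (6), $r_t=-2t\,v\cdot\nabla P_t\mu+O(t)$. The last bound in (3) completes the proof of (15).

**Duality.** Let $D=\eta/\rho-\ell=e^\ell-1-\ell$, so that $0\le D\le C\eta^2$. Let $\Omega=\langle\eta,y\rangle-\langle r,w\rangle$. By (8) and (14), away from $t_0$,

$$
\Omega'=2\langle\eta,\nabla y\cdot\nabla w\rangle+\langle r,|\nabla w|^2\rangle+\lambda\langle r,D\rangle .
$$

On $[\tau,t_0)$, move the derivative off $y$ in the first term. Proposition 3 then gives $\Omega'=O(\mathsf e^2)$ there. On $[0,\tau]$, (4) and (15) give

$$
\Omega(\tau)-\Omega(0)=\int_0^\tau\big(2N+\lambda\langle r,D\rangle\big)dt+O(\mathsf e^2),\qquad N:=\langle\eta,v\cdot\nabla w\rangle. \tag{17}
$$

**The cancellation.** By (8),

$$
\begin{aligned}
N'={}&\langle\Delta\eta,v\cdot\nabla w\rangle+\langle\nabla\!\cdot(\eta v),\Delta w+B\cdot\nabla w\rangle\\
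&+2\langle\eta\nabla Y+\rho'\nabla w,\nabla(v\cdot\nabla w)\rangle+\lambda\langle\eta,v\cdot\nabla\ell\rangle .
\end{aligned}
$$

The highest-order terms combine by integration by parts:

$$
\langle\Delta\eta,v\cdot\nabla w\rangle+\langle v\cdot\nabla\eta,\Delta w\rangle=\int(\nabla\!\cdot v)\nabla\eta\cdot\nabla w-\sum_{i,j}\int(\partial_iv_j+\partial_jv_i)\,\partial_i\eta\,\partial_jw .
$$

Also $\eta\nabla\ell=\rho\nabla D$. Consequently,

$$
\big|N'+\lambda\langle\nabla\!\cdot(\rho v),D\rangle\big|\le C\|\nabla\eta\|\|\nabla w\|+C(\|\eta\|+\|\nabla w\|)(\|\nabla w\|+\|\nabla^2w\|).
$$

By (4), the right side integrates against $t\,dt$ to $O(\mathsf e^2)$. Now use $\int_0^\tau N=\tau N(\tau)-\int_0^\tau tN'$ and $N(\tau)=O(\mathsf e^2)$. Equation (17) becomes

$$
\Omega(\tau)-\Omega(0)=\lambda\int_0^\tau\langle r+2t\,\nabla\!\cdot(\rho v),D\rangle\,dt+O(\mathsf e^2)=O(\mathsf e^2),
$$

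where the last step uses (15) and (4).

**Conclusion.** We have shown that $\Omega(t_0-)=\langle\mu'-\mu,y_0\rangle+O(\mathsf e^2)$. The mirror quantity $\widehat\Omega=\langle\eta,\widehat y\rangle-\langle r,\widehat w\rangle$ satisfies $\widehat\Omega(t_0+)=\langle\nu'-\nu,\widehat y_T\rangle+O(\mathsf e^2)$. Near $t_0$ we have $\Omega+\widehat\Omega=\langle r,D\rangle=O(\mathsf e^2)$, and $\Omega$ jumps by $\langle\eta_{t_0},\varphi\rangle$. Hence

$$
\langle\eta_{t_0},\varphi\rangle=-\langle\mu'-\mu,y_0\rangle-\langle\nu'-\nu,\widehat y_T\rangle+O(\mathsf e^2). \tag{18}
$$

The map $\varphi\mapsto y_0$ is bounded from $L^2$ to $C^1$. So $\langle I_0(x),\varphi\rangle=-y_0(x)$ defines a bounded continuous map $I_0$, and $I_T$ is defined in the same way. Take the supremum over $\varphi$ in (18). ∎

### A.4 Proof of Proposition 5

**An exact equation for one Fourier mode.** Let $\nu=1$, and for now let $\mu\in\mathcal D_M$ be arbitrary. We use a momentum equation of the kind known for ordinary bridges [17]. For $\mathbf j=\widehat\Psi\nabla\Psi-\Psi\nabla\widehat\Psi$, differentiating (1) gives

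$$
\partial_t\rho=-\nabla\!\cdot\mathbf j,\qquad
\partial_t\mathbf j=-\nabla\Delta\rho+2\nabla\!\cdot(\nabla\Psi\otimes\nabla\widehat\Psi+\nabla\widehat\Psi\otimes\nabla\Psi)+2\lambda\nabla\rho .
$$

Thus $A(t)=\langle\rho_t,q\rangle$ satisfies $A''=\omega^2A+S$, where

$$
S=4\int q\,\rho\,\partial_1Y\,\partial_1\widehat Y=4\int q\big(\partial_1Y\,\partial_1\rho-\rho(\partial_1Y)^2\big).
$$

Compare with the constant solution $\Psi=\widehat\Psi=1$. Then (4) and its mirror give

$$
\int_0^Ts(T-s)|S(s)|\,ds\le C\|\mu-1\|_{-2}^2. \tag{19}
$$

Since $A(T)=0$,

$$
A(t)=\kappa(t)A(0)-\int_0^T\Gamma(t,s)S(s)\,ds,\qquad
\Gamma(t,s)=\frac{\sinh(\omega\min(s,t))\,\kappa(\max(s,t))}{\omega}. \tag{20}
$$

For fixed interior $t$ we have $|\Gamma|+|\partial_t\Gamma|\le Cs(T-s)$, so (20) can be differentiated. Testing the first equation of (2) and its mirror with $q$ gives

$$
2\langle\rho\nabla Y,\nabla q\rangle=A+A',\qquad 2\langle\rho\nabla\widehat Y,\nabla q\rangle=A-A'. \tag{21}
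$$

Now take $\mu=1+f$ from (5). Then $f=h^6\partial_2^6g$ with $\|g\|_\infty\le C\epsilon$. Hence $A(0)=0$, and

$$
\|f\|_{-2}\le C\epsilon h^2,\qquad \|\nabla^jP_sf\|_\infty\le C\epsilon s^{-j/2}(1+s/h^2)^{-3}\quad(j=0,1). \tag{22}
$$

**Away from the initial time.** At the constant solution, (14) has constant coefficients. For $k\ne0$, its Fourier modes satisfy

$$
r_k'=-|k|^2r_k+2|k|^2y_k,\qquad r_k''=\omega_k^2r_k,\qquad \omega_k^2=|k|^4+2\lambda|k|^2 .
$$

Here $r_k$ is continuous and vanishes at $0$ and $T$, while $r_k'$ jumps by $2|k|^2\varphi_k$ at $t_0$. Therefore $y_k(0)=-\varphi_k\sinh(\omega_k(T-t_0))/\sinh(\omega_kT)$. This multiplier has modulus at most $e^{-|k|^2t_0}$. By (18) and (22), at every fixed interior time,

$$
\|\rho_{t_0}-1\|\le\|P_{t_0}f\|+C\epsilon^2h^4\le C\epsilon h^4. \tag{23}
$$

Let $b<\min(t,T/2)$ be a small constant, chosen below. Apply Proposition 3 and (19) on $[b/2,T]$, using (23) at $b/2$. This gives

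$$
\|\nabla Y_b\|\le C_b\epsilon h^4,\qquad \int_b^T(T-s)|S|\,ds\le C_b\epsilon^2h^8. \tag{24}
$$

**Near the initial time.** Put $\rho^0_s=1+P_sf$ and $\zeta=\rho-\rho^0$. On $[0,b]$,

$$
\zeta_s=-2\int_0^s\nabla\!\cdot P_{s-s'}(\rho\nabla Y)_{s'}\,ds',\qquad
Y_s=P_{b-s}Y_b+\int_s^bP_{s'-s}\big(|\nabla Y|^2-\lambda\log\rho\big)_{s'}\,ds'.
$$

Let $G=\int_0^b\|\nabla Y\|$. Since $\nabla Y$ is bounded, these formulas give, with $C$ independent of $b$,

$$
\int_0^b\|\zeta\|\le C\sqrt b\,G,\qquad
G\le b\|\nabla Y_b\|+C\sqrt b\Big(G+\int_0^b\|\zeta\|\Big)+C\int_0^b\sqrt s\,\|P_sf\|\,ds .
$$

Fix $b$ small enough to absorb the terms in $G$. Then $G\le C\epsilon h^3$. The energy inequality $\frac12\frac d{ds}\|\zeta\|_{-1}^2+\|\zeta\|^2\le C\|\nabla Y\|\|\zeta\|_{-1}$ gives the first bound below, and (9) with (4) gives the second:

$$
\int_0^b\|\zeta\|^2\le CG^2\le C\epsilon^2h^6,\qquad \int_0^b\|\nabla\zeta\|^2\le C\epsilon^2h^4. \tag{25}
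$$

Define $Y^0_s=-\lambda\int_s^bP_{s'-s}\log\rho^0_{s'}\,ds'$. By (22), $\|\nabla Y^0_s\|_\infty\le C\epsilon h(1+s/h^2)^{-5/2}$. The difference $V=Y-Y^0$ satisfies $V_b=Y_b$ and

$$
\|(\partial_s+\Delta)V\|\le C\big(\|\zeta\|+\|\nabla V\|+\|\nabla Y^0\|_\infty^2\big).
$$

The backward energy estimate, with (24) and (25), gives $\sup_{s\le b}\|\nabla V_s\|\le C\epsilon h^3$. In particular $\int_0^bs\|\nabla Y\|^2\le C\epsilon^2h^6$.

**The leading term.** Let $S^0=4\langle q\,\partial_1Y^0,\partial_1\rho^0\rangle$. The preceding bounds give

$$
\int_0^bs|S-S^0|\le C\int_0^bs\big(\|\nabla Y\|^2+\|\nabla Y\|\|\nabla\zeta\|+\|\nabla V\|\|\nabla P_sf\|\big)\le C\epsilon^2h^5,
$$

and also $\int_0^bs^2|S^0|\le C\epsilon^2h^6$. By the definition of $Y^0$ and Fubini,

$$
\int_0^bsS^0\,ds=-4\lambda\int_0^b\!\!\int_0^{s}s'\,\big\langle P_{s-s'}(q\,\partial_1\rho^0_{s'}),\,\partial_1\log\rho^0_s\big\rangle\,ds'\,ds .
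$$

Replace $P_{s-s'}(q\,\partial_1\rho^0_{s'})$ by $q\,\partial_1\rho^0_s$. By (6) and (22), the error is at most $C\epsilon^2\int_0^bs^{3/2}(1+s/h^2)^{-3}ds\le C\epsilon^2h^5$. After the replacement, times $s>h$ contribute $O(\epsilon^2h^8)$. Hence

$$
\int_0^bsS^0\,ds=-2\lambda J(f)+O(\epsilon^2h^5).
$$

For $s\le b$ we have $\Gamma(t,s)=\kappa(t)\sinh(\omega s)/\omega$. So (20) and (24) yield

$$
\big(A(t),A'(t)\big)=2\lambda\big(\kappa(t),\kappa'(t)\big)J(f)+O(\epsilon^2h^5).
$$

Finally, replacing $\rho_t$ by $1$ in (21) costs $O(\epsilon^2h^6)$, by (23) and Proposition 3. ∎

### A.5 Proof of Lemma 6

Fix $j$, and write $p=P_s\psi_j$ and $\rho^0=1+P_sf$. The expression $\rho^0\partial_1p-p\,\partial_1\rho^0$ does not depend on $a_j$. For even $m\ge2$, differentiation gives

$$
\partial_{a_j}^m\frac{(\partial_1\rho^0)^2}{\rho^0}=m!\,\frac{p^{m-2}\,(\rho^0\partial_1p-p\,\partial_1\rho^0)^2}{(\rho^0)^{m+1}}\ \ge0 .
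$$

Choose a ball $\mathcal B\subset(0,1)^d$ on which $|\psi|,|\partial_1\psi|\ge2c_0>0$. At $s=0$, inside cell $j$, we have $\rho^0\partial_1p-p\,\partial_1\rho^0=\partial_1\psi_j$. For $g\in\{f,\psi_j\}$ and $i=0,1$, we also have $\|\nabla^i(P_sg-g)\|_\infty\le Csh^{-2-i}$. Hence, for a small $c_1>0$,

$$
|p|\ge c_0,\qquad|\rho^0\partial_1p-p\,\partial_1\rho^0|\ge c_0/h\qquad\text{on }z_j+h\mathcal B,\ s\le c_1h^2.
$$

There $q\ge\frac12$, so this region contributes at least $m!\,c^mh^{4+d}$ to $\partial_{a_j}^mJ$.

Negative contributions come only from $\{q<0\}$, which is at distance more than $\frac12$ from every cell. There $|p|+|\nabla p|\le Ce^{-c/h}$ for $s\le h$. These contributions total at most $m!\,(Ch^{-1}e^{-c/h})^m$ in absolute value. So for small $h$, uniformly in $m$ and in the amplitudes,

$$
\partial_{a_j}^mJ\ge m!\,c^mh^{4+d}.
$$

By the mean value theorem for finite differences, $\int g\,d(\pi_1-\pi_0)=2(\epsilon/m)^mg^{(m)}(a)$ for some $|a|\le\epsilon$, whenever $g\in C^m$. Change the law of one amplitude at a time. Using $m!\ge(m/e)^m$ and $K\ge ch^{-d}$ proves the first claim.

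For the variance, $\|\nabla^ip\|_{L^1}\le Ch^ds^{-i/2}$ for $i=0,1$. With (22),

$$
|\partial_{a_j}J|\le C\epsilon h^d\int_0^hs(1+s/h^2)^{-3}ds\le C\epsilon h^{4+d}.
$$

The Efron–Stein inequality gives $\operatorname{Var}_iJ\le CK(\epsilon^2h^{4+d})^2\le C\epsilon^4h^{8+d}$. ∎

### A.6 Proofs of the lower bounds in Theorems 2 and 7

Let $\nu=1$, and let $\vartheta$ be any of the three statistics in Proposition 5. It suffices to bound the risk for $\vartheta$. Time reversal, which exchanges the second and third statistics, then covers the case where $\mu=1$ is known.

**The parametric term.** Compare $\mu=1$ with $\mu=1+\delta q$, where $\delta=cn^{-1/2}$. For small $c$, the sample laws have total variation distance at most $\frac12$. Equations (19)–(21) hold in every dimension. Together with Proposition 3, they show that the two values of $\vartheta$ differ by a nonzero multiple of $\delta$, up to $O(\delta^2)$. The two-point method gives risk at least $cn^{-1/2}$. This settles $d\le8$.

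**Reduction to testing.** Let $d\ge2$, and let $\mathbb P_i$ be the law of the sample when the amplitudes in (5) are drawn independently from $\pi_i$. Suppose that, as $n\to\infty$,

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac12,\qquad h\to0,\qquad \epsilon^2h=o\big((c\epsilon)^m\big). \tag{26}
$$

Let $c_*\ne0$ be the coefficient of $J$ in $\vartheta$, and put $\gamma=|c_*|(\mathbb E_1J-\mathbb E_0J)$. By Proposition 5, Lemma 6 and Chebyshev's inequality, $|\vartheta-c_*\mathbb E_iJ|\le\gamma/4$ with probability $1-o(1)$ under prior $i$.

Given an estimator with maximal risk $\mathcal R$, test between the priors by choosing the nearer of the two values $c_*\mathbb E_iJ$. The two error probabilities sum to at most $8\mathcal R/\gamma+o(1)$. By (26), they sum to at least $\frac12$. Hence

$$
\mathcal R\ge c'(c\epsilon)^mh^4. \tag{27}
$$

**Theorem 2 for $d\ge9$.** Take

$$
\epsilon=\epsilon_0,\qquad m=2\big\lceil\sqrt{\log n}\,\big\rceil,\qquad h^d=\tfrac14n^{-m/(m-1)}.
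$$

Each cell has probability at most $h^d$, and this probability does not depend on the amplitudes. Condition on which cell, if any, contains each sample. Under $\mathbb P_i$ the cells are then independent. The joint density of the $n_j$ samples in cell $j$ is the $\pi_i$-average of a polynomial of degree at most $n_j$ in $a_j$. It is therefore the same for both priors when $n_j<m$. Consequently,

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P\big(\max_jn_j\ge m\big)\le h^{-d}(nh^d)^m=4^{1-m}\le\tfrac14 .
$$

The other conditions in (26) hold because $h\le n^{-1/d}$ and $m=O(\sqrt{\log n})$. Now (27) gives $\mathcal R\ge c\,n^{-4/d}e^{-C\sqrt{\log n}}$.

**Theorem 7.** Take $m=2$ and $\epsilon=c_2h^\beta$, with $c_2$ so small that $\|f\|_{C^\beta}\le1$. Then $\pi_0=\delta_0$ and $\pi_1$ is uniform on $\{\pm\epsilon\}$. With $a'$ an independent copy of $a$,

$$
1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\Big(1+\sum_ja_ja_j'\|\psi_j\|^2\Big)^n\le\cosh(n\epsilon^2h^d)^K\le\exp(n^2\epsilon^4h^d).
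$$

Thus (26) holds for $h=c_3n^{-2/(d+4\beta)}$ with $c_3$ small. By (27), $\mathcal R\ge c\,h^{4+2\beta}\ge c\,n^{-(8+4\beta)/(d+4\beta)}$. ∎
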